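\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,booktabs}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ATT}{\text{ATT}_k}
\newcommand{\hATT}{\widehat{\text{ATT}}_k}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Risk}{Risk}

\title{Pooling Many Synthetic Controls:\\ Minimax Rates with Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under staggered adoption, researchers average synthetic control estimates over $J$ treated units, each with $n$ donors and $L$ lagged outcomes. Averaging reduces noise, but existing error bounds contain a bias term that does not shrink with $J$. We determine how much of this bias any form of pooling can remove. We assume Gaussian noise of known variance and that noise-free unit and time weights exist, with no restriction on the number or strength of the factors. When adoption is sufficiently dispersed, the minimax error for the average effect is of order
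\[
\frac1{\sqrt J}+\frac{\{(n+K)(L+K)\}^{1/4}}{K\sqrt{nL}},\qquad K=\log\Big(e+\frac{J}{\sqrt{nL}}\Big),
\]
uniformly in $J$, $n$ and $L$. Pooling thus works at the usual rate up to $\sqrt{nL}$ treated units and logarithmically thereafter. We attain this rate with ``deconvolved'' weights, which are consistent even when $n$ and $L$ are fixed. Simplex weights, however they are pooled, can retain an error that never decreases with $J$. We also find, up to a constant, the factor strength at which the $1/\sqrt J$ rate returns. With strong factors, $nL$ need only be of order $\log J$, and a wild bootstrap is valid for non-overlapping events.
\end{abstract}

\section{Introduction}

Many policies are adopted by a large number of units, each of which has only a few credible comparison units and a short usable history. A common analysis applies the \emph{synthetic control method} \citep[SCM;][]{adh} to each treated unit and averages the results. The hope is that many imperfect case studies add up to one reliable estimate.

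\citet{bfr} put this practice on a formal footing. They propose \emph{partially pooled SCM} and, under a linear factor model, bound its error by the sum of a pooled fit, a unit-specific fit, a noise term, and an approximation error of order $\sigma\sqrt{\log(NJ)/L}$. Here $N$ counts units, $J$ treated units and $L$ lags, and $\sigma$ is the noise level. The approximation error comes from balancing noisy outcomes in place of factor loadings, and it does not decrease with $J$. Their analysis therefore leaves open whether more treated units can compensate for short histories, and whether a better way of pooling exists.

In this paper we answer both questions. With $n$ donors per treated unit, we have three main results.
\begin{enumerate}
\item We find the minimax error for the average effect on the treated, up to a constant and jointly in $J$, $n$ and $L$ (Theorems \ref{thm:minimax} and \ref{thm:upper}). It is $\sigma/\sqrt J$ until $J$ reaches $\sqrt{nL}$. After that it falls as $\log(J/\sqrt{nL})$ raised to the power $-1$, then $-3/4$, and finally $-1/2$. The result allows shared donors and overlapping pre-treatment windows.
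\item The approximation error of \citet{bfr} is sharp, apart from its logarithm, for estimators of the type they study. Even when events share no data, every simplex-weighted estimator has worst-case error at least of order $\sigma/\sqrt L$, for every $J$ (Theorem \ref{thm:floor}).
\item The $\sigma/\sqrt J$ rate returns above a threshold on factor strength, which we locate up to a constant (Theorem \ref{thm:strength}). With strong factors, $J$ can be exponentially large in $nL$.
\end{enumerate}
The optimal estimator does not pool the fit at all. It gives each treated unit weights that are \emph{exactly unbiased} for a regularized version of its noise-free weights, and lets averaging remove the extra variance.

\paragraph{Related work.}
\citet{fp} show that noise in the lagged outcomes biases SCM. Existing guarantees remove this bias by letting each comparison grow. Some use long histories, often together with large donor pools \citep{ferman,sdid,hirshberg,ah}. Others fix the number of periods and use large cohorts \citep{ikm,as}. \citet{awz} and \citet{alex} widen confidence intervals to allow for error in the estimated factor structure, and \citet{bbk} give local minimax bounds for linear functionals of low-rank staggered panels. Our problem is of the incidental parameter type \citep{ns}, since each event brings its own unknown matrix of bounded size. We know of no earlier consistent estimator for this case, and of no lower bound that tracks the number of events.

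Our methods come from the estimation of non-smooth functionals. The pairing of unbiased estimation of a smooth approximation with moment-matching priors is due to \citet{lns} and \citet{cl}. \citet{kv} use a related polynomial approximation in regression. The closest matrix result is that of \citet{tv}, who estimate Schatten norms of one noisy $n\times L$ matrix using Hermite polynomials; the scale $(nL)^{1/4}$ appears there. Removing Gaussian noise by adding imaginary noise is a device of \citet{stefanski}. We add two ingredients. The first is a variance bound for deconvolved matrix functions that is free of the size and rank of the signal and is sharp enough to recover the logarithms at every aspect ratio. The second is a moment calculation for overlapping cohorts.

\paragraph{Motivating example: Pooled case studies.}
\citet{dz} pool synthetic controls across minimum wage increases. Consider a study of this kind with 20 donors and 10 lags per event, so that $\sqrt{nL}\approx14$. Our constants are not explicit, but the rates suggest that bias becomes the main concern with tens of events. With thousands of events, a standard error of order $1/\sqrt J$ can be justified only by a further assumption, such as one on factor strength.

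\paragraph{Paper roadmap.}
Section \ref{sec:prelim} gives the model. Section \ref{sec:limits} states the minimax rate and the limit for simplex weights. Section \ref{sec:method} constructs the optimal estimator. Section \ref{sec:ext} treats factor strength, non-Gaussian noise and inference, and Section \ref{sec:disc} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and notation}

We observe outcomes $Y_{it}$ for $N$ units over $T$ periods. Unit $i$ adopts treatment at time $T_i\le\infty$, and we condition on these times. The treated units are $j=1,\dots,J$. Fix an event time $k\ge0$ and integers $n,L\ge2$, with $L<T_j\le T-k$. Each treated unit has a pool $\calD_j\subset\{i:T_i>T_j+k\}$ of $n$ donors and a \emph{window} $\{T_j-L,\dots,T_j-1\}$. We write
\begin{itemize}
\item $X_j\in\R^{n\times L}$ for the donors' outcomes in the window,
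\item $x_j\in\R^L$ for the treated unit's outcomes in the window,
\item $y_j\in\R^n$ for the donors' outcomes at time $T_j+k$.
\end{itemize}
A prime denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Estimand and restrictions on the data generating process}

\begin{assumption}[Outcomes]\label{a:noise}
$Y_{it}=\theta_{it}+\tau_{i,t-T_i}1\{t\ge T_i\}+\sigma\varepsilon_{it}$, where $\theta$ and $\tau$ are non-random, the $\varepsilon_{it}$ are independent standard Normal, and $\sigma$ is known.
\end{assumption}

The estimand is the average treatment effect on the treated, $\ATT=\frac1J\sum_j\tau_{jk}$. Let $M_j=\E X_j$, and fix a constant $A\ge3$.

\begin{assumption}[Noise-free weights]\label{a:weights}
For each $j$ there are $\gamma_j\in\R^n$ and $\lambda_j\in\R^L$, with $\|\gamma_j\|^2\le A/n$ and $\|\lambda_j\|^2\le A/L$, such that
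\[
\E x_j=M_j'\gamma_j,\qquad \E y_j=M_j\lambda_j,\qquad \theta_{j,T_j+k}=\gamma_j'M_j\lambda_j .
\]
\end{assumption}

This is an exact version of the oracle weight conditions of \citet{sdid}. To interpret it, take the factor model $\theta_{it}=\phi_i'\mu_t$ and let $\Omega_j$ stack the factors in window $j$. The time weights $\lambda_j=\Omega_j(\Omega_j'\Omega_j)^{-1}\mu_{T_j+k}$ qualify if the factors are bounded and $\Omega_j'\Omega_j/L$ has eigenvalues bounded away from zero. These are the weights behind the approximation error in \citet{bfr}. The unit weights exist if $\phi_j$ is a sufficiently diffuse combination of donor loadings. For bounded $n$, the usual convex hull condition is enough.

Assumption \ref{a:weights} is local. It does not restrict the rank or the singular values of $M_j$, and the factor structure may differ from one event to the next. Let $\calP$ be the set of distributions satisfying both assumptions, and define
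\[
\Risk(\calP)=\inf_{\hATT}\ \sup_{\calP}\ \{\E(\hATT-\ATT)^2\}^{1/2},
\]
where the infimum is over all functions of the full panel. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend at most on $A$ unless we say otherwise.

\subsection{Adoption designs}

Events that reuse the same data carry less information. Let $D$ be the largest number of matrices $X_j$ that contain a given cell $(i,t)$, and let $d\le D$ be the corresponding number for the vectors $y_j$. The \emph{effective number of treated units} is
\[
J_*=J\big/\max\{1,\ D/\sqrt{nL},\ d/n\}.
\]
Our upper bounds on the estimation error hold for every design. Our lower bounds concern two kinds.
\begin{itemize}
\item A design is \emph{isolated} if the sets of cells $(\{j\}\cup\calD_j)\times[T_j-L,T_j+k]$ are disjoint.
\item A design is \emph{dispersed} if $k\le L$, donors are never treated, any two pools are equal or disjoint, and the following holds among the treated units that share a pool. Any $L$ consecutive periods contain at most $L/4$ adoption dates, and the squared sizes of the cohorts adopting on those dates sum to at most $n$.
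\end{itemize}
A dispersed design may have one common donor pool and heavily overlapping windows. In both kinds of design $J_*=J$; for dispersed designs this follows from Cauchy--Schwarz. Finally, put
\[
\rho_x=\{(n+x)(L+x)\}^{1/4},\qquad\rho=(nL)^{1/4},\qquad K=\log(e+J_*/\rho^2),\qquad
\calR=\frac1{\sqrt{J_*}}+\frac{\rho_K}{K\rho^2}.
\]

\section{Limits of pooling under staggered adoption}\label{sec:limits}

\subsection{The minimax rate}

\begin{theorem}\label{thm:minimax}
For every dispersed or isolated design, $\Risk(\calP)\asymp\sigma\calR$. The lower bound continues to hold if each $\gamma_j$ is required to be non-negative and to sum to one.
\end{theorem}

With $\underline n=\min(n,L)$ and $\bar n=\max(n,L)$, the rate has four regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Order of $\Risk(\calP)/\sigma$\\
\midrule
$J\le\sqrt{nL}$ & $J^{-1/2}$\\
$J>\sqrt{nL}$ and $K\le\underline n$ & $(nL)^{-1/4}\,K^{-1}$\\
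$\underline n\le K\le\bar n$ & $\underline n^{-1/2}\,\bar n^{-1/4}\,K^{-3/4}$\\
$\bar n\le K$ & $(nL)^{-1/2}\,K^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The last row shows that the average effect can be estimated consistently with a fixed number of donors and lags, although no single synthetic control can be. The price is high, since halving the error in that regime requires raising $J$ to a power.

The obstacle is a factor whose singular value is near $\sigma\rho$. It cannot be detected reliably in one event, yet it moves that event's counterfactual by about $\sigma/\rho$, and these shifts can all have the same sign. Pooling reveals roughly the first $K$ moments of the distribution of such factors across events. This is the source of the logarithmic gain.

\subsection{Simplex weights}

Consider any estimator of the form
\begin{equation}\label{eq:weighting}
\hATT=\frac1J\sum_{j=1}^J\hat\tau_{jk},\qquad \hat\tau_{jk}=Y_{j,T_j+k}-\hat\alpha_j-\hat\gamma_j'y_j,
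\end{equation}
where $\hat\alpha_j$ and $\hat\gamma_j$ are arbitrary functions of $(X_1,x_1,\dots,X_J,x_J)$.

\begin{theorem}\label{thm:floor}
In an isolated design, if $\sum_i|\hat\gamma_{ij}|\le1$ for all $j$, then for every $J$
\[
\sup_{\calP}\ \E|\hATT-\ATT|\ \ge\ c\sigma\{L^{-1/2}+(nL)^{-1/4}\}.
\]
This continues to hold if each $\gamma_j$ is required to be non-negative and to sum to one.
\end{theorem}

Theorem \ref{thm:floor} covers separate, pooled and partially pooled SCM, with or without intercepts, and with any rule for choosing the pooling parameter from the lagged outcomes. None of them is uniformly consistent as $J\to\infty$ with $L$ fixed, even when the true weights lie in the simplex.

\section{Deconvolved SCM}\label{sec:method}

We now construct an estimator that attains $\calR$. Divide all outcomes by $\sigma$ before computing the weights.

\subsection{Regularized noise-free weights}

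A \emph{filter} is an even entire function $h$ of exponential type that is real on $\R$, has $h(0)=1$, and is $O(|z|^{-4})$ on each horizontal strip. Define entire functions $\tilde h$ and $g$, and a matrix function $\psi$, by
\[
\tilde h(z^2)=h(z),\qquad g(z)=\frac{1-\tilde h(z)}{z},\qquad \psi(X)=g(XX')X .
\]
For real $X$, the map $\psi$ replaces each singular value $s$ by $\{1-h(s)\}/s$, so it is a regularized inverse. Without noise we could use the weights
\[
\psi(M_j)\,\E x_j=\gamma_j-\tilde h(M_jM_j')\gamma_j .
\]
By the singular value decomposition, their error in predicting $\theta_{j,T_j+k}$ from $\E y_j$ is
\begin{equation}\label{eq:bias}
|\gamma_j'\tilde h(M_jM_j')M_j\lambda_j|\ \le\ A\rho^{-2}\max_s\, s|h(s)|,
\end{equation}
where $s$ ranges over the singular values of $M_j$.

\subsection{Removing the noise}

Since $\psi$ is entire, these weights can be estimated without bias. Let $W$ be an $n\times L$ matrix of independent standard Normals, and set
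\begin{equation}\label{eq:dscm}
\Psi(X)=\E_W\,\psi(X+\mathrm iW),\qquad \hat\gamma_j=\Psi(X_j)x_j,\qquad\hat\alpha_j=0 .
\end{equation}
The matrix $\Psi(X)$ is real, and $\E\Psi(X_j)=\psi(M_j)$. We call \eqref{eq:weighting} with these weights \emph{deconvolved SCM}. The weights for unit $j$ use only outcomes from before $T_j$. They may be negative and need not sum to one.

A narrower filter has less bias and more variance. With $\sinc z=\sin(z)/z$, we take
\begin{equation}\label{eq:filter1}
h(z)=\sinc^4(z/s_*),\qquad s_*=\frac{\rho_K}{\kappa K}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\kappa>0$ such that, for every design, deconvolved SCM with filter \eqref{eq:filter1} satisfies
\[
\sup_\calP\ \{\E(\hATT-\ATT)^2\}^{1/2}\ \lesssim\ \underbrace{\frac{\sigma\rho_K}{K\rho^2}}_{\text{bias}}+\underbrace{\frac{\sigma e^{K/4}}{\sqrt{J_*}}}_{\text{noise}}\ \lesssim\ \sigma\calR .
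\]
\end{theorem}

The estimator does not use $A$ or the number of factors. The other treated units affect $\hat\gamma_j$ only through $K$. The more of them there are, the more variance each unit can accept in exchange for lower bias.

\section{Extensions}\label{sec:ext}

\subsection{Incorporating factor strength}

Let $\calP(s)\subset\calP$ contain the distributions for which every non-zero singular value of every $M_j$ is at least $\sigma s$. The ranks remain unknown and may vary with $j$, and rank zero is allowed. For this class we use a filter that is flat near zero. Let $\eta_0=C_1\rho_K$, $p=\lceil K\rceil+1$ and $\varphi(z)=\sinc^2\{z/(4\eta_0)\}$, and set
\begin{equation}\label{eq:filter2}
h=\sum_{l=p}^{2p-1}\binom{2p-1}{l}\varphi^l(1-\varphi)^{2p-1-l}.
\end{equation}

\begin{theorem}\label{thm:strength}
There are absolute constants $C_1$ and $c_0>0$ such that:
\begin{enumerate}
\item[(a)] If $s\ge17C_1\rho_K$, then for every design, deconvolved SCM with filter \eqref{eq:filter2} has root mean squared error at most $C\sigma/\sqrt{J_*}$ on $\calP(s)$.
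\item[(b)] If $s\le c_0\rho_K$, then for every isolated design, $\Risk(\calP(s))\ge c\sigma J^{-1/2}(1+J/\sqrt{nL})^{1/4}$.
\end{enumerate}
\end{theorem}

For isolated designs with $J\gg\sqrt{nL}$, the critical singular value for root-$J$ estimation is therefore of order $\sigma\rho_K$. Strong factors have singular values of order $\sigma\sqrt{nL}$. They meet condition (a) once $nL$ exceeds a constant multiple of $\log(e+J)$.

\subsection{Non-Gaussian noise}

We need Normality for the logarithmic gain, but not for the polynomial part of the rate.

\begin{proposition}\label{prop:subg}
Suppose instead that the $\varepsilon_{it}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $A$. Take filter \eqref{eq:filter1} with $K$ replaced by $1$. In \eqref{eq:dscm}, replace $\Psi(X)$ by $g\{XX'-(L-n)I\}X$ if $n\le L$, and by $Xg\{X'X-(n-L)I\}$ otherwise. Under Assumption \ref{a:weights}, the root mean squared error is at most $C\sigma\{J_*^{-1/2}+(nL)^{-1/4}\}$.
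\end{proposition}

This bound is of order $\sigma\calR$ when $J_*\le\sqrt{nL}$, and of order at most $K\sigma\calR$ in general.

\subsection{Inference}

\citet{bfr} use a wild bootstrap and leave its validity open. We give a guarantee for a version that applies to deconvolved SCM and attaches multipliers to events. Draw independent, identically distributed, bounded multipliers $W_j$ with mean zero and variance one. Let $\hat c_\alpha$ be the conditional $1-\alpha$ quantile of $|J^{-1}\sum_jW_j(\hat\tau_{jk}-\hATT)|$.

\begin{proposition}\label{prop:boot}
Consider isolated designs with $J\to\infty$, where $n$ and $L$ may vary arbitrarily. Replace $K$ by $\log(e+J)$ in filter \eqref{eq:filter2} and in the condition of Theorem \ref{thm:strength}(a). Suppose that condition holds and $\max_j|\tau_{jk}-\ATT|/\sigma$ is bounded. Then $\hATT\pm\hat c_\alpha$ has limiting coverage at least $1-\alpha$, with equality if the $\tau_{jk}$ are equal across $j$.
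\end{proposition}

\section{Discussion}\label{sec:disc}

We have shown that more treated units can compensate for short histories and small donor pools. They do so slowly when factors may be weak and very effectively when factors are strong. With possibly weak factors, the gain requires extrapolating beyond the simplex.

Several questions remain. First, our lower bounds let the factor structure change across events. If a few factors govern the whole panel, faster rates may be possible. Second, for designs with large cohorts or adoption in nearly every period, we have only an upper bound. Third, we assume independent noise of known variance, and we do not know whether the logarithmic gain survives when the noise distribution is unknown. Finally, we have not optimized the constants in the filters or studied the cost of evaluating the expectation in \eqref{eq:dscm}. Both would matter in applications.

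\appendix
\section{Proofs}

We set $\sigma=1$. For a random vector or matrix, $\|\cdot\|_r$ is the $L^r$ norm of its Euclidean or Frobenius norm. We use the inequalities $\rho_x\le\rho\sqrt{1+x}$ and $\rho_x\le\rho_K(1+x/K)$ without comment.

\subsection{Variance of deconvolved weights}

The first lemma bounds a deconvolved function by its values on a complex circle. It allows us to change lower-order terms first.

\begin{lemma}\label{lem:chaos}
Let $F$ be an entire vector-valued function of a matrix, growing at most exponentially, with homogeneous expansion $\sum_rF_r$. For each $E$, let $\tilde F_w(E)=\sum_rw^r\tilde F_r(E)$ be entire in $w$, where $\tilde F_0=F_0$ and $\tilde F_r-F_r$ is a polynomial of degree less than $r$. If $E$ and $W$ are independent standard Normal matrices, then $F^\circ=\E_WF(E+\mathrm iW)$ has mean $F_0$, and
\[
\|F^\circ-F_0\|_4\le C\Big\|\sup_{|w|=2}\|\tilde F_w(E)-F_0\|\Big\|_2 .
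\]
\end{lemma}

\begin{proof}
The growth condition and Cauchy's estimate allow termwise integration. For scalars, $\E_W(x+\mathrm iW)^m$ is the monic Hermite polynomial of degree $m$. Hence $F_r^\circ$ is the orthogonal projection of $F_r$ on the $r$th Hermite chaos, and it has mean zero for $r\ge1$. This projection annihilates polynomials of lower degree, so $F_r^\circ$ is also the projection of $\tilde F_r$. On the $r$th chaos $\|\cdot\|_4\le3^{r/2}\|\cdot\|_2$ \citep[Chapter 5]{janson}, and Minkowski's inequality extends this to vectors. Thus $\|F_r^\circ\|_4\le3^{r/2}\|\tilde F_r\|_2$. For $r\ge1$, Cauchy's estimate bounds $\|\tilde F_r(E)\|$ by $2^{-r}$ times the supremum in the statement. Now sum over $r$, using $\sqrt3<2$.
\end{proof}

Fix a treated unit and drop its index. Write $X=M+E$, and suppose for now that $n\le L$. Since $\psi$ is orthogonally equivariant, we may rotate rows and columns so that $M=[\Sigma,0]$, with $\Sigma$ an $n\times n$ non-negative diagonal matrix. Partition $E=[E_1,E_2]$ in the same way. For complex $w$, define
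\begin{gather*}
Z=E_2E_2'-(L-n)I,\qquad R=\max\{\|E_1\|,\|Z\|^{1/2}\},\\
B=\Sigma+wE_1,\qquad S=BB'+w^2Z,\qquad\psi_w=g(S)[B,wE_2].
\end{gather*}
Then $\psi_w=g\{(M+wE)(M+wE)'-w^2(L-n)I\}(M+wE)$. This is an entire function of the two arguments $wE$ and $w^2$, and it equals $\psi(M+wE)$ when the second argument is set to zero. So Lemma \ref{lem:chaos} applies to $F(E)=\psi(M+E)$ and $\tilde F_w=\psi_w$, and to their linear images. In particular $\E\Psi(X)=\psi(M)$.

Centering $E_2E_2'$ reduces the size of the noise from $\sqrt L$ to $\rho$. For independent, standardized sub-Gaussian entries, with probability at least $1-Ce^{-x}$,
\[
\|E_1\|\lesssim\sqrt{n+x},\qquad\|E_2\|\lesssim\sqrt{L+x},\qquad\|Z\|\lesssim\sqrt{L(n+x)}+n+x .
\]
These follow from a net argument, with the Hanson--Wright inequality for $Z$ \citep[Sections 4.4 and 6.2]{vershynin}. Hence there are a constant $C_0$, absolute in the Gaussian case, and a random variable $q\ge0$ with
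\begin{equation}\label{eq:tail}
R\le C_0\rho_q,\qquad\|E_2\|\le C_0\sqrt{L+q},\qquad P(q>x)\le Ce^{-x}.
\end{equation}

The next lemma is deterministic, and its bounds do not depend on the size of $\Sigma$.

\begin{lemma}\label{lem:resolvent}
Let $\eta>0$. Let $\calS$ be either $\R$ or $\{0\}\cup\{s\in\R:|s|\ge17\eta\}$, and suppose it contains the diagonal entries of $\Sigma$. Let $\mathcal C$ be the positively oriented boundary of $\{z\in\mathbb C:\operatorname{dist}(z,\calS)<\eta\}$, and put
\[
H=1+\eta^{-2}\int_{\mathcal C}|z\,h(z)|\,|dz|,\qquad Q=(\Sigma^2+\eta^2I)^{1/2}.
\]
If $8|w|R\le\eta$, then $\|Qg(S)Q\|\le H$ and $\|Q\tilde h(S)\|\le\eta H$.
\end{lemma}

\begin{proof}
Suppose $\operatorname{dist}(z,\calS)\ge\eta$, so that $|z|\ge\eta$. For a diagonal entry $s$, both $|s-z|$ and $|s+z|$ are at least $\eta$, and one of them is at least $|z|$. Thus $|s^2-z^2|\ge\eta|z|$. Also $s^2+\eta^2\le|s^2-z^2|+2|z|^2$. The diagonal matrix $P=|\Sigma^2-z^2I|^{1/2}$ therefore satisfies
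\[
\|P^{-1}\|^2\le\frac1{\eta|z|},\qquad\|QP^{-1}\|^2\le\frac{3|z|}\eta .
\]
Since $S-\Sigma^2=w(E_1\Sigma+\Sigma E_1')+w^2(E_1E_1'+Z)$, we obtain
\[
\|P^{-1}(S-\Sigma^2)P^{-1}\|\le2\sqrt3/8+2/64<1/2 .
\]
The matrix $P^{-1}(z^2I-\Sigma^2)P^{-1}$ is unitary. So $z^2I-S$ is invertible and $\|P(z^2I-S)^{-1}P\|\le2$, which gives
\begin{equation}\label{eq:res}
\|Q(z^2I-S)^{-1}Q\|\le6|z|/\eta,\qquad\|Q(z^2I-S)^{-1}\|\le4/\eta .
\end{equation}
In particular, both square roots of every eigenvalue of $S$ lie inside $\mathcal C$. The residue theorem gives
\[
\tilde h(S)=\frac1{2\pi\mathrm i}\int_{\mathcal C}zh(z)(z^2I-S)^{-1}dz,\qquad
g(S)=-\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{h(z)}z(z^2I-S)^{-1}dz .
\]
Indeed, for a scalar $S=s^2\ne0$ the residues sum to $h(s)$ and to $\{h(s)-1\}/s^2$, and the decay of $h$ lets us close the contour. The matrix case follows by diagonalization and continuity. Inserting \eqref{eq:res} and using $|z|\ge\eta$ completes the proof.
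\end{proof}

\begin{lemma}\label{lem:risk}
Suppose that for each $j$ and each realization of the noise we can choose $\eta\ge\max(16R,\rho)$ and $\calS$ as in Lemma \ref{lem:resolvent}, in such a way that $\|(1+q)H\|_2\le\bar H$. If $n>L$, these quantities refer to the transposed matrices. Then the bias of $\hat\tau_{jk}$ is bounded by \eqref{eq:bias}, and
\[
\|\hat\tau_{jk}-\E\hat\tau_{jk}\|_4\lesssim\bar H,\qquad\Var(\hATT)\lesssim\bar H^2/J_* .
\]
\end{lemma}

\begin{proof}
\emph{One treated unit.} Let $n\le L$ and $8|w|R\le\eta$. We have $\|\Sigma Q^{-1}\|\le1$, $\|Q^{-1}\|\le1/\eta$ and $\|Q^{-1}B\|\le2$. From $\Sigma=B'-wE_1'$ and $BB'=S-w^2Z$,
\[
g(S)B\Sigma-I=-\tilde h(S)-w^2g(S)Z-w\,g(S)BE_1' .
\]
Lemma \ref{lem:resolvent} then gives
\[
\|Q\{g(S)B\Sigma-I\}\|\le2\eta H,\qquad\|Q\psi_w\|\le H(2+|w|\|E_2\|/\eta).
\]
Since $\psi_wM'=g(S)B\Sigma$, the first inequality implies $\|\psi_wM'\|\le3H$ and $\|M'\psi_wM'-M'\|\le2\eta H$. Apply the Schwarz lemma to $M'(\psi_w-\psi_0)M'$ on the disc of radius $\eta/(8R)\ge2$. Together with \eqref{eq:tail} and $\sqrt n\le\rho\le\sqrt L$, this shows that for $|w|\le2$,
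\begin{equation}\label{eq:four}
\begin{aligned}
\|M'(\psi_w-\psi_0)M'\|&\le64RH\lesssim\rho(1+q)H,&\quad\|\psi_wM'\|&\lesssim H,\\
\|M'\psi_w\|&\lesssim(1+q)H\sqrt L/\rho,&\|\psi_w\|_F&\le\sqrt n\,\|Q\psi_w\|/\eta\lesssim(1+q)H .
\end{aligned}
\end{equation}
Write $\Psi=\Psi(X)$. Lemma \ref{lem:chaos} and the norm bounds in Assumption \ref{a:weights} give
\begin{equation}\label{eq:moments}
\begin{gathered}
\|\lambda'M'\{\Psi-\psi(M)\}M'\gamma\|_4\lesssim\bar H/\rho,\qquad\|\Psi M'\gamma\|_4\lesssim\bar H(n^{-1/2}+\rho^{-1}),\\
\|\Psi'M\lambda\|_4\lesssim\bar H(L^{-1/2}+\rho^{-1}),\qquad\|\Psi\|_4\lesssim\bar H .
\end{gathered}
\end{equation}
These bounds are symmetric under transposition, and $\Psi(X')=\Psi(X)'$. So they also hold for $n>L$.

Write $x_j=M_j'\gamma_j+e_j$, $y_j=M_j\lambda_j+\tilde e_j$ and $\Psi_j=\Psi(X_j)$. Then
\[
\hat\gamma_j'y_j-\lambda_j'M_j'\psi(M_j)M_j'\gamma_j=\underbrace{\lambda_j'M_j'\{\Psi_j-\psi(M_j)\}M_j'\gamma_j}_{I_{1j}}+\underbrace{\tilde e_j'\Psi_jM_j'\gamma_j}_{I_{2j}}+\underbrace{y_j'\Psi_je_j}_{I_{3j}} .
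\]
Since $X_j$, $e_j$ and $\tilde e_j$ are independent, all three terms have mean zero. This proves the claim about the bias. Conditioning on $X_j$ and using \eqref{eq:moments}, their $L^4$ norms are at most of order $\bar H/\rho$, $\bar H(n^{-1/2}+\rho^{-1})$ and $\bar H$. The only other random part of $\hat\tau_{jk}$ is $\varepsilon_{j,T_j+k}$. This proves the fourth moment bound.

\emph{Summing over treated units.} Take the Hoeffding decomposition of each $I_{1j}$ with respect to the independent noise cells. Components indexed by different sets of cells are orthogonal, and a non-empty set of cells lies in at most $D$ of the $X_j$. By Cauchy--Schwarz,
\[
\Var\Big(\sum_jI_{1j}\Big)\le D\sum_j\Var(I_{1j})\lesssim JD\bar H^2/\rho^2 .
\]
If $T_j<T_{j'}$, then $\tilde e_{j'}$ is independent of every other factor in $I_{2j}I_{2j'}$, so these terms are uncorrelated. For a given adoption date, condition on earlier periods and note that each cell enters at most $d$ terms. Hence
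\[
\Var\Big(\sum_jI_{2j}\Big)\le d\sum_j\|\Psi_jM_j'\gamma_j\|_2^2\lesssim J\bar H^2(d/n+D/\rho^2).
\]
If $j\ne j'$ and $T_j\le T_{j'}$, then $j$ is not a donor for $j'$, so $e_j$ is independent of every other factor in $I_{3j}I_{3j'}$. Thus $\Var(\sum_jI_{3j})\lesssim J\bar H^2$. Finally, $\sum_j\varepsilon_{j,T_j+k}$ has variance $J$. The triangle inequality and the definition of $J_*$ finish the proof.
\end{proof}

\subsection{Upper bounds and inference}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For filter \eqref{eq:filter1}, $s|h(s)|\le s_*$ for all $s\ge0$. With \eqref{eq:bias}, this gives the bias term. For the variance, take $\calS=\R$ and $\eta=16R+\rho+s_*$. On $\mathcal C$ we have $|h(z)|\le(s_*/|z|)^4e^{4\eta/s_*}$, so $H\le5e^{4\eta/s_*}$. By \eqref{eq:tail},
\[
\eta/s_*\le1+\kappa(1+16C_0)(K+q).
\]
Take $\kappa=1/\{16(1+16C_0)\}$. Then $H\lesssim e^{(K+q)/4}$, and Lemma \ref{lem:risk} applies with $\bar H\lesssim e^{K/4}$. This gives the noise term.

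If $J_*\le\rho^2$, then $K\le2$ and the noise term is of order $J_*^{-1/2}$. Otherwise $e^K\le4J_*/\rho^2$, so $e^{K/4}J_*^{-1/2}\le2e^{-K/4}/\rho\lesssim\rho_K/(K\rho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strength}(a)]
Filter \eqref{eq:filter2} satisfies $|h|\le\{4|\varphi|(1+|\varphi|)\}^p$. The same inequality holds with $1-h$ and $1-\varphi$ in place of $h$ and $\varphi$. Also $|\sin z|\le\cosh(\operatorname{Im}z)$ and $2\le p\le3K$. We obtain three bounds.
\begin{enumerate}
\item[(i)] If $|z|\le\eta_0$, then $|1-\varphi(z)|\le0.03$, so $|h(z)|\le2$.
\item[(ii)] If $|\operatorname{Im}z|\le\eta_0$ and $|z|\ge16\eta_0$, then $|\varphi(z)|\le18\eta_0^2/|z|^2$, so $|h(z)|\le(9\eta_0/|z|)^{2p}$.
\item[(iii)] If $|\operatorname{Im}z|=\eta\ge\eta_0$, then $|\varphi(z)|\le16(\eta_0/|z|)^2e^{\eta/(2\eta_0)}$, so $|h(z)|\le(\eta_0/|z|)^4e^{CK\eta/\eta_0}$ with $C$ absolute.
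\end{enumerate}
By (ii), \eqref{eq:bias} and $(9/16)^2<1/e$, the bias of each $\hat\tau_{jk}$ is at most
\begin{equation}\label{eq:smallbias}
C\rho_Ke^{-K}/\rho^2\lesssim\sqrt K\,e^{-K}/\rho .
\end{equation}
This is $\lesssim J_*^{-1/2}$, because $J_*\le\rho^2e^K$.

For the variance, let $C_1\ge\max(1,32C_0)$. If $16R\le\eta_0$, take $\eta=\eta_0$ and $\calS=\{0\}\cup\{|s|\ge17\eta_0\}$. Then (i) and (ii) give $H\lesssim1$. If $16R>\eta_0$, then \eqref{eq:tail} forces $q\ge K$. In that case take $\eta=16R$ and $\calS=\R$. By (iii),
\[
H\lesssim\exp\{16CC_0(K+q)/C_1\}\le e^{q/4}
\]
for $C_1$ large enough. So Lemma \ref{lem:risk} applies with $\bar H\lesssim1$. Neither this bound nor \eqref{eq:smallbias} uses the particular value of $K\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subg}]
The matrix that replaces $\Psi(X)$ is $\psi_w$ at $w=1$, or its transposed version. The tail bound \eqref{eq:tail} holds with $C_0$ depending on $A$. Choose $\eta$ as in the proof of Theorem \ref{thm:upper}. Since now $s_*\asymp\rho$, we have $H\lesssim e^{C\sqrt{1+q}}$ and $\bar H\lesssim1$. So \eqref{eq:four} directly gives \eqref{eq:moments} with $L^2$ norms. The bounds on the variances of $\sum_jI_{2j}$ and $\sum_jI_{3j}$ use only independence and unit variances. The terms $I_{1j}$ are no longer centered, but their average has $L^2$ norm $\lesssim1/\rho$. The bound \eqref{eq:bias} is of the same order.
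\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boot}]
In an isolated design the $\hat\tau_{jk}$ are independent. Their centered fourth moments are bounded by Lemma \ref{lem:risk}, and their variances are at least one because of $\varepsilon_{j,T_j+k}$. Their biases are $O(\sqrt{\log J}/J)$ by \eqref{eq:smallbias}. With $v_J=J^{-1}\sum_j\Var(\hat\tau_{jk})$, Lyapunov's theorem gives $\sqrt{J/v_J}\,(\hATT-\ATT)\to N(0,1)$. By Chebyshev's inequality,
\[
\hat v_J\equiv\frac1J\sum_j(\hat\tau_{jk}-\hATT)^2=v_J+\frac1J\sum_j(\tau_{jk}-\ATT)^2+o_p(1).
\]
Also $J^{-2}\sum_j(\hat\tau_{jk}-\hATT)^4=O_p(1/J)$. Applying Lyapunov's theorem conditionally on the data, $\sqrt{J/\hat v_J}\,\hat c_\alpha$ converges in probability to the $1-\alpha/2$ Normal quantile. Both claims follow.
\end{proof}

\subsection{Lower bounds}

\paragraph{Groups.}
Let $n'=2\lfloor n/2\rfloor$, $L'=\lceil L/2\rceil$, $a=1/\sqrt{n'}$ and $b=1/\sqrt{L'}$. In an isolated design, each treated unit forms its own \emph{group}, and we choose any $L'$ periods in its window as its \emph{base}.

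In a dispersed design, cut time into intervals of length $\ell=\lceil L/4\rceil$. Keep every ninth interval, with the offset chosen so that at least $J/9$ units adopt in kept intervals. A group consists of the units that share a pool and adopt in the same kept interval. Its windows and target dates $T_j+k$ lie in a stretch of $L+\ell+k\le9\ell$ periods, and these stretches are disjoint for different groups with the same pool. The windows of a group share at least $L-\ell+1\ge3L/4$ periods before its interval. At most $L/4$ of these are target dates of treated units with that pool. We choose $L'$ of the remaining periods as the base.

Suppose a group has adoption dates $t_1<t_2<\cdots$ and cohort sizes $m_1,m_2,\dots$. In either design it has at most $L$ dates, $\sum_lm_l^2\le n$, and its size $m=\sum_lm_l$ is at most $\min(n,\rho^2)$.

\paragraph{A random signal.}
Independently for each group, draw an amplitude $s$ and the following independent variables:
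\begin{itemize}
\item a unit vector $u=a(\xi_1,-\xi_1,\dots,\xi_{n'/2},-\xi_{n'/2})$ with independent random signs $\xi_i$, padded with a zero if $n$ is odd;
\item a unit vector $v$ with independent symmetric entries $\pm b$ on the base and zeros elsewhere;
\item a random sign $\zeta_l$ for each adoption date.
\end{itemize}
Let $\mu_t=v_t$ on the base, $\mu_{t_l+k}=b\zeta_l$, and $\mu_t=0$ otherwise. Where $\mu_t\ne0$, give donor $i$ the mean $\theta_{it}=su_i\mu_t$. Give a member adopting at $t_l$ the mean $sa\zeta_l\mu_t$ for $t<t_l$ and for $t=t_l+k$, and the effect $\tau_{jk}=-abs$. All means and effects not set by some group are zero. Observed post-adoption outcomes are then pure noise.

Assumption \ref{a:weights} holds for each draw. Let $\mathbf 1$ indicate the first $n'$ donors. For a member adopting at $t_l$, take $\gamma_j=a^2\mathbf 1+a\zeta_lu$ and $\lambda_j=b\zeta_lv$. Then $\gamma_j$ lies in the simplex, $\|\gamma_j\|^2=2/n'\le3/n$ and $\|\lambda_j\|^2\le2/L$. For a treated unit in no group, take $\gamma_j=a^2\mathbf 1$, which is orthogonal to every $u$, and $\lambda_j=0$. This works because its donors have mean zero at its target date.

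Different groups occupy disjoint cells. Write the vector of observed means for one group as $s\,w(u,v,\zeta)$. Let $G$ be the inner product of $w(u,v,\zeta)$ with an independent copy $w(\bar u,\bar v,\bar\zeta)$.

\begin{lemma}\label{lem:odd}
$\E G=0$, and for odd $r\ge3$, $\ |\E G^r|\le C^r\,\dfrac{m}{nL}\,\Big(\dfrac r{\rho_r^2}\Big)^{r-1}$ with $C$ absolute.
\end{lemma}

\begin{proof}
Put $U=u'\bar u$, $V=v'\bar v$ and $\omega_l=\zeta_l\bar\zeta_l$. Write $l'\prec l$ if $t_{l'}+k<t_l$. Then $G$ is the value at $\tilde\omega=\omega$ of
\[
\tilde G=U\Big(V+b^2\sum_l\tilde\omega_l\Big)+a^2\sum_lm_l\omega_l\Big(V+b^2\sum_{l'\prec l}\tilde\omega_{l'}\Big),
\]
so $\E G=0$. We consider all hybrids in which each $\tilde\omega_l$ either equals $\omega_l$ or is a fresh independent sign. When all are fresh, reversing the signs of $V$ and $\tilde\omega$ reverses $\tilde G$, so $\E\tilde G^r=0$. We will couple the signs one at a time.

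Let $\alpha=\sqrt{r/(n+r)}$ and $\beta=\sqrt{r/(L+r)}$, so that $\alpha\beta=r/\rho_r^2$. For martingale differences $d_l$, the triangle inequality and \citet{rio} give
\[
\Big\|\sum_ld_l\Big\|_r\le\min\Big\{\sum_l\|d_l\|_r,\ \Big(r\sum_l\|d_l\|_r^2\Big)^{1/2}\Big\}.
\]
Since $\sum m_l\le\sum m_l^2\le n$ and there are at most $L$ dates, every set $I$ of dates satisfies
\[
\Big\|U+a^2\sum_{l\in I}m_l\omega_l\Big\|_r\lesssim\alpha,\qquad\Big\|V+b^2\sum_{l\in I}\tilde\omega_l\Big\|_r\lesssim\beta .
\]
In every hybrid, the first term of $\tilde G$ is a product of independent factors. The second is a martingale in $l$ whose increments have $L^r$ norm $\lesssim a^2m_l\beta$. Hence $\|\tilde G\|_r\lesssim\alpha\beta$.

Fix $l$ and write $\tilde G=G_0+\omega_lG_1+\tilde\omega_lG_2$, where
\[
G_1=a^2m_l\Big(V+b^2\sum_{l'\prec l}\tilde\omega_{l'}\Big),\qquad G_2=b^2\Big(U+a^2\sum_{l'\succ l}m_{l'}\omega_{l'}\Big).
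\]
The triple $(G_0,G_1,G_2)$ is independent of $(\omega_l,\tilde\omega_l)$. We have $\|G_1\|_r\lesssim a^2m_l\beta$ and $\|G_2\|_r\lesssim b^2\alpha$. Both are $\lesssim\alpha\beta$, since $m_l\le\sqrt n$, and so $\|G_0\|_r\lesssim\alpha\beta$ as well. Replacing a fresh $\tilde\omega_l$ by $\omega_l$ changes $\E\tilde G^r$ by
\[
\frac14\sum_{x,y=\pm1}xy\,\E(G_0+xG_1+yG_2)^r=\frac{r(r-1)}4\int_{[-1,1]^2}\E\big[G_1G_2(G_0+xG_1+yG_2)^{r-2}\big]\,dx\,dy .
\]
By H\"older's inequality, this is at most $C^ra^2b^2m_l(\alpha\beta)^{r-1}$ in absolute value. Sum over $l$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:minimax} and \ref{thm:strength}(b)]
The upper bound in Theorem \ref{thm:minimax} is Theorem \ref{thm:upper}. For the lower bounds, first take $\theta=0$ and a common effect at event time $k$. This is the problem of estimating a Normal mean from $J$ observations, so both risks are at least $J^{-1/2}$. That proves both claims if $K$ is below any fixed constant. We may therefore assume $K$ is large, so that $e^K/2\le J/\rho^2\le e^K$.

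\emph{Two priors.} Choose an odd integer $\bar r\in[K,K+2]$ and a number $\delta\in[1/\bar r,1/8]$. Suppose $f(z)=zf_1(z^2)$ is an odd polynomial of degree at most $\bar r$ with $|f|\le1$ on $[\delta,1]$. Then $|f_1|\le1/\delta$ on $[\delta^2,1]$. The extremal growth property of Chebyshev polynomials bounds the linear coefficient of $f$:
\[
|f_1(0)|\le\frac1\delta\Big(\frac{1+\delta}{1-\delta}\Big)^{\bar r/2}\le\frac{e^{2\delta\bar r}}\delta .
\]
Put $\Delta=\delta e^{-2\delta\bar r}/2$. By the Hahn--Banach and Riesz theorems, there is a signed measure on $[\delta,1]$ with total variation at most $1/2$, first moment $\Delta$, and zero moments of orders $3,5,\dots,\bar r$. Form a probability measure by keeping its positive part, reflecting its negative part to $[-1,-\delta]$, and placing the remaining mass at zero.

Let $\pi_+$ be this measure dilated by $\bar s=c_1\rho_K$, and let $\pi_-$ be the reflection of $\pi_+$. The two priors have means $\pm\bar s\Delta$. They agree in all even moments and in the odd moments of orders $3$ to $\bar r$. Each has mass at least $1/2$ at zero. We draw the amplitudes of all groups from $\pi_+$, or all from $\pi_-$.

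\emph{The priors cannot be distinguished.} For one group, let $\Lambda_\pm$ be the densities of the two mixtures relative to pure noise, and let $\E_0$ denote expectation under pure noise. The product of the Gaussian likelihood ratios for means $sw$ and $s'\bar w$ has $\E_0$-expectation $e^{ss'G}$. Expanding the exponential and applying Lemma \ref{lem:odd},
\[
\E_0(\Lambda_+-\Lambda_-)^2=\sum_{r\ge1}(\E_{\pi_+}s^r-\E_{\pi_-}s^r)^2\,\frac{\E G^r}{r!}
\le\frac{4m}{\rho^4}\sum_{r>\bar r}\frac{\rho_K^2}r\,(Cec_1^2)^r\le\frac m{\rho^2}\,e^{-2K}.
\]
Here we used $r^{r-1}/r!\le e^r/r$, $\rho_r\ge\rho_K$ and $\rho_K^2\le2r\rho^2$, and took $c_1$ to be a small absolute constant. The atom at zero gives $\Lambda_-\ge1/2$. So the $\chi^2$ divergence between the two mixtures, and hence the Kullback--Leibler divergence, is at most twice this bound. Summing over groups, the Kullback--Leibler divergence for the full panel is at most $2Je^{-2K}/\rho^2\le2e^{-K}$. By Pinsker's inequality, the total variation distance is at most $1/4$.

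\emph{The effects are separated.} We have $\ATT=-(ab/J)\sum_{\text{groups}}ms$. Its prior mean is $\mp\bar\tau$, where $\bar\tau\ge ab\bar s\Delta/9$. Since each $m\le\rho^2$, its prior variance is at most $(ab\bar s)^2\rho^2/J\le2(ab\bar s)^2e^{-K}$.

We use two values of $\delta$. For $\delta=1/\bar r$ we have $\Delta\gtrsim1/K$, and for $\delta=1/8$ we have $\Delta\gtrsim e^{-K/4}$. In both cases $\Delta^2e^K$ is large when $K$ is. By Chebyshev's inequality, $\ATT$ is then within $\bar\tau/2$ of its prior mean with probability at least $7/8$. The sign of any estimator is a test between the two mixtures, and its two error probabilities sum to at least $3/4$. So under one of the priors, the estimator errs by at least $\bar\tau/2$ with probability at least $1/4$. The risk is therefore at least $c\Delta\rho_K/\rho^2$.

Taking $\delta=1/\bar r$ proves Theorem \ref{thm:minimax}. For Theorem \ref{thm:strength}(b), take $\delta=1/8$ and $c_0=c_1/8$. In an isolated design $M_j=suv'$, and its singular value $|s|$ is either zero or at least $c_0\rho_K$. So the priors are supported on $\calP(c_0\rho_K)$. The risk is at least $ce^{-K/4}/\rho\gtrsim J^{-1/2}e^{K/4}$, as claimed.
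\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:floor}]
Fix an amplitude $s>0$ and draw $(u_j,v_j)$ independently as above. Consider the two models
\[
M_j=su_jv_j',\qquad\E x_j=asv_j,\qquad\E y_j=\pm bsu_j,\qquad\theta_{j,T_j+k}=\pm abs,
\]
where the sign is common to all $j$. Assumption \ref{a:weights} holds with the simplex weights $\gamma_j=a^2\mathbf 1+au_j$ and with $\lambda_j=\pm bv_j$.

Use the same noise in both models, so that the estimated weights and intercepts coincide. The estimation error is then $\pm bsJ^{-1}\sum_j(a-\hat\gamma_j'u_j)$ plus a term that does not depend on the sign. Hence one of the two models has mean absolute error at least $abs/2$, provided that
\begin{equation}\label{eq:half}
\E\,\hat\gamma_j'u_j\le a/2\quad\text{for every }j .
\end{equation}
We verify \eqref{eq:half} for two values of $s$. We condition on the other treated units' data, which are independent of those for unit $j$, and drop the index.

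First let $s=1/(2a)$. The pairs $(u,v)$ and $(-u,-v)$ are equally likely and give $X$ the same law. They give $x$ the laws $N(\pm v/2,I)$, which are within total variation distance $1/2$. Since $|\hat\gamma'u|\le a$, averaging over the two pairs proves \eqref{eq:half}. The resulting lower bound is $b/4\ge1/(4\sqrt L)$.

Next let $s=c_2\rho$. Let $\Lambda_{u,v}$ be the likelihood ratio of $(X,x)$ against pure noise. Since $\|\hat\gamma\|\le1$, Cauchy--Schwarz gives
\[
(\E\,\hat\gamma'u)^2\le\E_0\|\E_{u,v}(u\Lambda_{u,v})\|^2=\E\big[Ue^{s^2V(U+a^2)}\big]=\E[U\,\Phi(U+a^2)],
\]
where $\Phi(z)=\cosh(s^2b^2z)^{L'}$. Since $\Phi$ is even, $\E[U\Phi(U)]=0$. The derivative of $\Phi$ is at most $s^4b^2|z|e^{s^4b^2z^2/2}$ in absolute value, and $s^4b^2\le2c_2^4n$. The variable $\tilde U=\sqrt n(|U|+a^2)$ has sub-Gaussian norm bounded by an absolute constant. By the mean value theorem, the last display is at most
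\[
2c_2^4a^2\,\E\big[\tilde U^2e^{c_2^4\tilde U^2}\big]\le a^2/4
\]
for $c_2$ small enough. This proves \eqref{eq:half}, and the resulting lower bound is $abs/2\gtrsim1/\rho$.
\end{proof}

\end{document}
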